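# Population-level reinforcement learning on a continuum of timescales converges in two-player games with a unique correlated equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leslie and Collins showed that a society which learns action values from publicly observed rewards can follow the smooth best response dynamics. These dynamics reach only a smoothed equilibrium, and can cycle even when the correlated equilibrium is unique. We keep the infinite population and the rule for learning values, remove the smoothing, and let individuals revise their actions on a continuum of timescales. The rates do not depend on the game, and all actions are initially present on every timescale. We prove that the population state itself, rather than its time average, converges almost surely to exact Nash equilibrium in every finite symmetric two-player game with a unique symmetric correlated equilibrium, in every Rock–Scissors–Paper game, and in every game with an interior ESS. In almost every symmetric game, the actions unused in exchangeable equilibrium die out. When individuals play both roles of an asymmetric two-player game, we obtain convergence whenever the correlated equilibrium is unique, and for almost every game the extinction of all actions unused in correlated equilibrium.

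*Key words:* population-level reinforcement learning, correlated equilibrium, exchangeable equilibrium, stochastic approximation, multiple timescales

## 1 Introduction

Can individuals who know nothing about the game they are playing be led to equilibrium by copying whichever action seems to pay best? Leslie and Collins (2002) proposed a model for this question. Society estimates the value of each action from observed rewards, and at each stage a small 'restless' fraction of the population responds to a random perturbation of the estimates. The population then follows the smooth best response dynamics, and converges to Nash distribution in classes of games identified by Hofbauer and Sandholm (2002). Outside these classes, dynamics of best response type can fail badly. They may even drive to extinction every action used in correlated equilibrium (Viossat, 2008).

We show that this failure disappears, in almost every two-player game, if individuals differ widely enough in how restless they are. Our individuals are simpler than those of Leslie and Collins, since they never experiment and just take an action of highest estimated value. The slowest of them keep every action under observation, and the spread of revision rates does the work usually assigned to smoothing. One process, with no parameter tuned to the game, then reaches exact Nash equilibrium in every two-player game with a unique correlated equilibrium. All our conclusions concern the current state of the population.

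### 1.1 Framework

A symmetric game is given by an $m\times m$ matrix $A$, with $m\ge2$, where $A_{ab}$ is the reward for action $a$ against action $b$. The population is infinite and its state $\pi$ lies in the simplex $\Delta$, so action $a$ has expected reward $(A\pi)_a$. We write $e_a$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $F\bullet G=\sum_{a,b}F_{ab}G_{ab}$. Norms are Euclidean, for matrices as well as vectors.

A *symmetric correlated equilibrium* is a symmetric matrix $W$, with non-negative entries summing to 1, such that

$$\sum_b W_{ab}\,(A_{a'b}-A_{ab})\le 0\qquad\text{for all }a,a'. \tag{1}$$

Its *marginal* is $W\mathbf 1$, and it *uses* the actions in the support of the marginal. It is an *exchangeable equilibrium* (Stein *et al.*, 2013) if in addition $W=\int xx^T\,\nu(dx)$ for a probability measure $\nu$ on $\Delta$. A symmetric Nash equilibrium $x$ gives the exchangeable equilibrium $xx^T$. Thus if there is only one equilibrium of either kind, it is a Nash equilibrium. 'Almost every game' means every game outside a closed set of payoffs of Lebesgue measure zero.

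Section 2 defines the process and proves a convergence criterion. Section 3 applies the criterion to symmetric games, and Section 4 to asymmetric games. Section 5 gives an example.

### 1.2 Related work

The perturbations in an actor–critic process can be made to vanish over time, and one then obtains the best response dynamics (Leslie and Collins, 2006). These approach a cycle in an open set of Rock–Scissors–Paper games (Gaunersdorfer and Hofbauer, 1995). Viossat (2008) found open sets of games in which they, the Brown–von Neumann–Nash dynamics and regular monotonic dynamics can eliminate the only action used in correlated equilibrium. Particular cycles have been removed by giving each player a separate timescale (Leslie and Collins, 2003), or by letting players anticipate trends (Shamma and Arslan, 2005). In linear systems, long memory is known to be able to stabilise an unstable spiral (Matignon, 1996).

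General guarantees are available for more elaborate learners. Calibration and regret matching bring the time average of play to the set of correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000), and algorithms can be designed to play their own averages (Cai *et al.*, 2025). Regret testing finds Nash equilibria by random search (Foster and Young, 2006; Germano and Lugosi, 2007). Our individuals compute no regrets and perform no search.

We borrow two ideas. The telescoping over timescales in Lemma 3 is a version of the argument behind multi-scale algorithms for swap regret and calibration (Peng and Rubinstein, 2024; Dagan *et al.*, 2024; Peng, 2025). The Markov chains of Sections 3 and 4 come from the duality theory of correlated equilibrium (Hart and Schmeidler, 1989; Nau and McCardle, 1990), and especially from dual reduction (Myerson, 1997; Viossat, 2010). The multi-scale arguments control averages over time. The step from averages to the current state is Theorem 4, an induction from the slowest individuals to the fastest.

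## 2 An algorithm with a continuum of timescales

Action values are learned exactly as in Leslie and Collins (2002). At stage $n$ two individuals are drawn independently from the population. If they play $a$ and $b$, the public vector of estimates becomes

$$Q_{n+1}=Q_n+\lambda_n\big[e_a\{A_{ab}-Q_n(a)\}+e_b\{A_{ba}-Q_n(b)\}\big]. \tag{2}$$

Each individual has a type $u$, uniformly distributed on $[0,1)$. Let $x_n(u)\in\Delta$ be the distribution of actions within type $u$, so that $\pi_n=\int_0^1x_n(u)\,du$. At stage $n$ a fraction $\mu_n(u)$ of this type is restless and moves to an action maximising $Q_n$:

$$x_{n+1}(u)=x_n(u)+\mu_n(u)\{y_n-x_n(u)\}. \tag{3}$$

Here $y_n\in\Delta$ is supported on the maximisers of $Q_n$, ties being broken by any rule depending on the history. The vector $Q_0$ is arbitrary. We assume that $x_0(\cdot)$ is measurable, with all coordinates at least some $c_0>0$.

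The rates $\mu_n(u)\in(0,1)$ are non-increasing in $u$, and each type has its own timescale:

$$\sum_n\mu_n(u)=\infty,\qquad \frac{\mu_n(v)}{\mu_n(u)}\ \text{ decreases to }0\text{ whenever }u<v. \tag{4}$$

Let $\sigma_n=\int_0^1\prod_{k<n}(1-\mu_k(u))\,du$ be the share of the population that has never revised. Values are learned faster than anyone adapts, in the sense that

$$0<\lambda_n\le\tfrac12,\qquad\sum_n\lambda_n^2<\infty,\qquad\frac{\mu_n(0)}{\lambda_n\sigma_n}\to0. \tag{5}$$

**These assumptions are in force throughout the paper.** They do not involve $A$, and they hold for

$$\lambda_n=(n+3)^{-2/3},\qquad \mu_n(u)=(1-u)\,(n+3)^{-(3+u)/4}. \tag{6}$$

Only the last part of (5) needs checking. If $1-u\le1/\log(n+3)$ then $\sum_{k<n}\mu_k(u)\le e^{1/4}$. Since $\mu_k(u)\le\frac12$, this gives $\sigma_n\ge e^{-3}/\log(n+3)$, which is enough.

The theorem of Borkar (1997) does not apply here, since there are infinitely many timescales and the choice rule is discontinuous. We use the following elementary fact instead.

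**Lemma 1** *Let $U_{n+1}=(1-\alpha_n)U_n+\alpha_n\varepsilon_n+\gamma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\varepsilon_n\to0$ and $\sum\gamma_n$ converges. Then $U_n\to0$.*

**Proof** Put $R_n=\sum_{k\ge n}\gamma_k$ and $V_n=U_n+R_n$. Then $V_{n+1}=(1-\alpha_n)V_n+\alpha_n(\varepsilon_n+R_n)$, so $\limsup_n\|V_n\|\le\sup_{k\ge N}\|\varepsilon_k+R_k\|$ for every $N$. ∎

**Lemma 2** *Almost surely, $\|Q_n-A\pi_n\|\to0$.*

**Proof** Since $\lambda_n\le\frac12$, each $Q_n(a)$ is a convex combination of $Q_0(a)$ and rewards, and so is bounded. Fix $a$, and let $U_n=Q_n(a)-(A\pi_n)_a$ and $\alpha_n=2\lambda_n\pi_n(a)$. By (2) and (3),

$$U_{n+1}=(1-\alpha_n)U_n+O(\mu_n(0))+\lambda_nZ_{n+1},$$

where the $Z_n$ are bounded martingale differences. The series $\sum\lambda_nZ_{n+1}$ converges almost surely. The individuals who have never revised ensure that $\pi_n(a)\ge c_0\sigma_n$. Hence $\mu_n(0)=o(\alpha_n)$ and $\sum\alpha_n=\infty$, and Lemma 1 applies. ∎

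From now on we fix a sample path on which Lemma 2 holds. The remaining arguments are deterministic.

Fix a type $u\in(0,1)$. For any sequence $F_n$, define its *average on timescale $u$* by

$$\langle F\rangle_0=F_0,\qquad\langle F\rangle_{n+1}=(1-\mu_n(u))\langle F\rangle_n+\mu_n(u)F_n.$$

This is a convex combination of terms of the sequence, with weights that do not depend on $F$. We summarise the types faster and slower than $u$ by

$$W_n=\frac1u\int_0^u\big\langle x(v)x(v)^T\big\rangle_n\,dv,\qquad p_n=\frac1{1-u}\int_u^1x_n(v)\,dv.$$

The next lemma says that, seen from timescale $u$, the slower types are frozen, while the joint distribution of new choices and the actions of faster types is symmetric.

**Lemma 3** *As $n\to\infty$, we have $W_n\mathbf 1-x_n(u)\to0$ and*

$$\langle y\pi^T\rangle_n-uW_n-(1-u)\,x_n(u)p_n^T\to0. \tag{7}$$

**Proof** Write $\mu_n=\mu_n(u)$. Lemma 1 gives three properties of the average.

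(a) If $F_n\to0$ then $\langle F\rangle_n\to0$. Also $\langle y\rangle_n-x_n(u)\to0$.

(b) If $F_n$ is bounded and $G_{n+1}-G_n=o(\mu_n)$, then $U_n=\langle FG\rangle_n-\langle F\rangle_nG_n\to0$. Indeed,

$$U_{n+1}=(1-\mu_n)U_n-\langle F\rangle_{n+1}(G_{n+1}-G_n).$$

(c) If $F_n$ is bounded, $w<u$ and $F'_n=(F_{n+1}-F_n)/\mu_n(w)$, then $\langle F'\rangle_n\to0$. To see this, let $r_n=\mu_n/\mu_n(w)$, which decreases to 0, and put $U_n=\langle F'\rangle_n-r_nF_n$. Then

$$U_{n+1}=(1-\mu_n)U_n-\mu_nr_nF_n+(r_n-r_{n+1})F_{n+1},$$

and the last term is summable.

By (4) and dominated convergence, $p_{n+1}-p_n=o(\mu_n)$. So (a) and (b) give $\langle yp^T\rangle_n-x_n(u)p_n^T\to0$. To prove (7) it remains to show that

$$J_n=\int_0^u\big\|\langle(y-x(v))x(v)^T\rangle_n\big\|\,dv\to0.$$

Let $w<v<u$. Apply (c) to $x_n(w)x_n(v)^T$ with rate $\mu_n(w)$, and to $\|x_n(v)\|^2$ with rate $\mu_n(v)$. Terms of order $\mu_n(v)/\mu_n(w)$ or $\mu_n(v)$ can be dropped by (a), leaving

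$$\langle(y-x(w))x(v)^T\rangle_n\to0,\qquad\langle(y-x(v))\cdot x(v)\rangle_n\to0. \tag{8}$$

Put $g_n(v)=\langle y\cdot x(v)\rangle_n\in[0,1]$. Taking the trace of the first limit, and using the second for both $v$ and $w$, we find

$$\langle\|x(w)-x(v)\|^2\rangle_n=g_n(w)-g_n(v)+o(1).$$

Now fix $h\in(0,u)$, set $w=v-h$ and integrate over $v$. The right side telescopes, so dominated convergence gives

$$\limsup_n\int_h^u\langle\|x(v-h)-x(v)\|^2\rangle_n\,dv\le h.$$

By the first limit in (8), for $v>h$ the integrand of $J_n$ is at most $\langle\|x(v-h)-x(v)\|^2\rangle_n^{1/2}+o(1)$. It is always at most $\sqrt2$. The Cauchy–Schwarz inequality therefore gives $\limsup J_n\le\sqrt h+\sqrt2\,h$. Letting $h\to0$ proves (7).

Finally, multiplying (7) on the right by $\mathbf 1$ and using (a) gives $W_n\mathbf 1-x_n(u)\to0$. ∎

For $s\ge0$ and $p\in\Delta$, let

$$A_{s,p}=A+s\,(Ap)\mathbf 1^T.$$

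Up to scale, this is the game faced by a subpopulation when the rest of society is $s$ times as numerous and is frozen in state $p$. Our criterion reduces convergence of the process to a static property of these games.

**Theorem 4** *Let $\phi:\Delta\to[0,\infty)$ be continuous and convex. Suppose there is a constant $C$ such that*

$$\phi(z)\le C\,s\,\phi(p) \tag{9}$$

*whenever $s\geq0$, $p\in\Delta$ and $z$ is the marginal of an exchangeable equilibrium of $A_{s,p}$. Then $\phi(\pi_n)\to0$ almost surely.*

**Proof** Let $d(u)=\limsup_n\phi(x_n(u))$, a bounded measurable function. Fix $u\in(0,1)$, and choose a subsequence along which $x_n(u)\to z$ with $\phi(z)=d(u)$, and also $p_n\to p$ and $W_n\to W$. The matrix $W$ lies in the compact convex hull of $\{xx^T:x\in\Delta\}$, and $W\mathbf 1=z$ by Lemma 3.

Since $y_n$ is supported on the maximisers of $Q_n$, for all $a,a'$ we have

$$y_n(a)\{(A\pi_n)_{a'}-(A\pi_n)_a\}\le2\|Q_n-A\pi_n\|\to0.$$

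Average this on timescale $u$ and apply (7). In the limit,

$$u\sum_bW_{ab}(A_{a'b}-A_{ab})+(1-u)\,z_a\{(Ap)_{a'}-(Ap)_a\}\le0.$$

Thus $W$ is an exchangeable equilibrium of $A_{s,p}$ with $s=(1-u)/u$. By convexity and Fatou's lemma, $(1-u)\phi(p)\le\int_u^1d(v)\,dv$. Hence (9) gives

$$d(u)\le\frac Cu\int_u^1d(v)\,dv\qquad\text{for all }u\in(0,1).$$

Gronwall's inequality, applied backwards from 1 on each interval $[\varepsilon,1)$, shows that $d=0$ on $(0,1)$. Therefore $\phi(\pi_n)\le\int_0^1\phi(x_n(u))\,du\to0$. ∎

## 3 Single population games

A *generator* is a matrix $\Gamma$ with non-negative off-diagonal entries and zero row sums. We read $\Gamma_{aa'}$ as the rate of a proposed switch from $a$ to $a'$. In state $x$, these switches raise reward against the current population at rate

$$q(x)=x^T\Gamma Ax=\sum_{a\ne a'}x_a\Gamma_{aa'}\{(Ax)_{a'}-(Ax)_a\}.$$

Generators are only a device of the proofs, and the individuals know nothing of them. By (1), every exchangeable equilibrium of $A$ satisfies $\int q\,d\nu\le0$.

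Let $S(\Gamma)=\{x\in\Delta:x^T\Gamma=0\}$ be the set of stationary distributions. It is the convex hull of the stationary distributions $\rho^R$ of the recurrent classes $R$, and $q$ vanishes on it. Call $\Gamma$ *improving* if $q\ge0$ on $\Delta$, and *strictly improving* if $q>0$ on $\Delta\setminus S(\Gamma)$.

Suppose $\Gamma$ is improving and $\rho\in S(\Gamma)$. For $t>0$ we have $0\le q(\rho+te_a)=t(\Gamma A\rho)_a+t^2q(e_a)$. Consequently

$$\Gamma A\rho\ge0,\quad\text{and }A\rho\text{ is constant on each recurrent class.} \tag{10}$$

The second statement follows from the first by the maximum principle: if $\Gamma f\ge0$ and $a$ maximises $f$ within a recurrent class, then so does every action reachable from $a$.

**Theorem 5** *In any symmetric game, if $\Gamma$ is strictly improving then the distance from $\pi_n$ to $S(\Gamma)$ tends to 0 almost surely.*

**Proof** For $x\in\Delta$ define

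$$\rho(x)=\sum_R\Big(\min_{a\in R}\frac{x_a}{\rho^R_a}\Big)\rho^R,\qquad w(x)=x-\rho(x)\ge0,\qquad\phi(x)=\mathbf 1^Tw(x).$$

The function $\phi$ is continuous and convex, and vanishes exactly on $S(\Gamma)$. Since $\rho(z)^T\Gamma=0$, (10) gives, for all $z,p\in\Delta$,

$$z^T\Gamma Ap\ \ge\ w(z)^T\Gamma A\,w(p)\ \ge\ -C_1\phi(z)\phi(p), \tag{11}$$

where $C_1$ is the largest absolute entry of $\Gamma A$.

The vector $w(x)$ has a zero coordinate in every recurrent class. The states with this property form a compact set disjoint from $S(\Gamma)$, on which $q$ is at least some $c>0$. By homogeneity and the first inequality in (11), $q(x)\ge q(w(x))\ge c\,\phi(x)^2$.

Now let $\int xx^Td\nu$ be an exchangeable equilibrium of $A_{s,p}$ with marginal $z$. Weighting its incentive constraints by $\Gamma_{aa'}$, and using Jensen's inequality and (11),

$$0\ \ge\ \int q\,d\nu+s\,z^T\Gamma Ap\ \ge\ c\,\phi(z)^2-C_1s\,\phi(z)\phi(p).$$

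This gives (9), and Theorem 4 applies. ∎

We consider three classes of games.

**Games with a unique symmetric correlated equilibrium** These include the zero-sum games and the supermodular games that have only one Nash equilibrium (Forges, 1990; Milgrom and Roberts, 1990).

**Rock–Scissors–Paper games** Here $m=3$ and $A_{a+1,a}>A_{aa}>A_{a-1,a}$, with indices modulo 3. No cyclic symmetry is assumed, and losses may exceed gains by any factor.

**Games with an interior ESS** There is an interior equilibrium $\pi^*$ with $(\pi^*-x)^TAx>0$ for all $x\ne\pi^*$ near $\pi^*$.

**Theorem 6** *In every game of these three classes, the symmetric Nash equilibrium $\pi^*$ is unique and $\pi_n\to\pi^*$ almost surely.*

**Proof** It suffices to find a generator with $q(x)>0$ for all $x$ other than a given equilibrium $\pi^*$. The non-empty set $S(\Gamma)$ must then be $\{\pi^*\}$, so Theorem 5 applies. Uniqueness follows because $q\le0$ at any symmetric Nash equilibrium.

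*Unique symmetric correlated equilibrium.* This equilibrium is $\pi^*\pi^{*T}$. Put $H=(I-\pi^*\mathbf 1^T)^T(I-\pi^*\mathbf 1^T)$. Then $H\bullet W=0$ for every symmetric non-negative $W$ satisfying (1). By Farkas' lemma there are multipliers $\Gamma_{aa'}\ge0$ such that

$$H\bullet W\le\sum_{a\neq a'}\Gamma_{aa'}\sum_bW_{ab}(A_{a'b}-A_{ab})$$

for all symmetric non-negative $W$. Taking $W=xx^T$ gives $q(x)\ge\|x-\pi^*\|^2$.

*Rock–Scissors–Paper.* In the game restricted to $\{a,a+1\}$, action $a+1$ strictly dominates $a$, so any symmetric equilibrium $\pi^*$ is interior. Adding constants to the columns of $A$ leaves $\Gamma A$ unchanged, so we may take the diagonal of $A$ to be zero. Let $X=\operatorname{diag}(\pi^*)$ and $B=AX$. Write $B_{a+1,a}=g_a>0$ and $B_{a-1,a}=-l_a<0$.

For $k,t_1,t_2,t_3\ge0$, let $F$ be the generator with $F_{a,a+1}=k+t_a$ and $F_{a+1,a}=t_a$. Its column sums are zero and $B\mathbf 1$ is constant, so $FB$ has zero row and column sums. The diagonal entries of $FB$ are

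$$(FB)_{aa}=(k+t_a)g_a-t_{a-1}l_a.$$

We can make all three equal to 1. Otherwise Farkas' lemma gives $\zeta$ with

$$\sum_a\zeta_a>0,\qquad\sum_a\zeta_ag_a\le0,\qquad\zeta_ag_a\le\zeta_{a+1}l_{a+1}\ \text{ for all }a.$$

The first and third conditions force every $\zeta_a$ to be positive, contradicting the second.

The symmetric part of $FB$ now has unit diagonal and zero row sums, so its other entries are $-\frac12$. With $\Gamma=X^{-1}F$ and $\eta=X^{-1}x$,

$$q(x)=\eta^TFB\eta=\tfrac12\sum_{a<b}(\eta_a-\eta_b)^2,$$

which is positive unless $x=\pi^*$.

*Interior ESS.* Take $\Gamma=\mathbf 1\pi^{*T}-I$. Then $q(x)=(\pi^*-x)^TAx=-(x-\pi^*)^TA(x-\pi^*)$. This is positive for $x\ne\pi^*$ near $\pi^*$, and hence by homogeneity for all $x\ne\pi^*$. ∎

To treat general games we use a result of Blume and Zame (1994); see also Daniilidis and Pang (2011).

> *Generic continuity.* A correspondence from $\mathbb R^d$ to $\mathbb R^k$ with non-empty compact values and semi-algebraic graph is continuous outside a closed set of measure zero.

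**Theorem 7** *In almost every symmetric game, the following hold almost surely:*

*(1) $\pi_n(a)\to0$ for every action $a$ that is used in no exchangeable equilibrium, and in particular for every action used in no symmetric correlated equilibrium;*

*(2) if the exchangeable equilibrium is unique, then $\pi_n$ converges to the symmetric Nash equilibrium.*

**Proof** Let $\mathcal D(A)$ be the compact convex set of improving generators of norm at most 1. Let $\Sigma(A)$ be the set of switches to which some member of $\mathcal D(A)$ gives a positive rate. Both depend semi-algebraically on $A$, by the Tarski–Seidenberg theorem. Almost every $A$ has the following properties.

(i) $\mathcal D$ is continuous at $A$, and $\Sigma$ is constant near $A$.

(ii) For each non-empty set $R$ of actions, the linear system "$x$ is supported on $R$, $\mathbf 1^Tx=1$, and $Ax$ is constant on $R$" is non-singular. Its solution gives distinct rewards to the actions outside $R$.

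Property (i) is generic continuity, applied to $\mathcal D$ and to the indicator vector of $\Sigma$. Property (ii) fails only on the zero sets of finitely many non-zero polynomials.

Fix such an $A$. By convexity there is $\Gamma\in\mathcal D(A)$ that uses every switch in $\Sigma(A)$. We first perturb it into a strictly improving generator.

Let $T$ be the set of transient actions of $\Gamma$, and let $h_a$ be the expected time for the chain started at $a$ to leave $T$. Then $h=0$ outside $T$, and $\Gamma h=-\mathbf 1_T$. Put $D=h\mathbf 1^T-\Gamma^T$. By (i) there are $\Gamma_t\in\mathcal D(A+tD)$ with $\Gamma_t\to\Gamma$ as $t\downarrow0$, and for small $t$ they use exactly the same switches as $\Gamma$. In particular they have the same recurrent classes.

Let $R$ be one of these classes. By (10), the stationary distribution of $\Gamma_t$ on $R$ equalises the rewards on $R$ in the game $A+tD$. So does $\rho^R$, because $D\rho^R=h$ vanishes on $R$. For small $t$ the system in (ii) is still non-singular, so the two distributions coincide.

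Thus $\Gamma_t^T$ and $\Gamma^T$ have the same kernel, and for small $t$

$$x^T\Gamma_t\Gamma^Tx\ge\tfrac12\|\Gamma^Tx\|^2\ \text{ for all }x,\qquad-\Gamma_th\ge\tfrac12\mathbf 1_T.$$

Fix such a $t$. Since $x^T\Gamma_t(A+tD)x\ge0$ on $\Delta$, we obtain

$$x^T\Gamma_tAx\ \ge\ \tfrac t2\big\{x(T)+\|\Gamma^Tx\|^2\big\}\qquad(x\in\Delta), \tag{12}$$

where $x(T)=\sum_{a\in T}x_a$. So $\Gamma_t$ is strictly improving for $A$, and $\pi_n$ approaches $S(\Gamma)$ by Theorem 5.

Suppose there is just one recurrent class $R$. By (12), any exchangeable equilibrium has $\nu$ concentrated at $\rho^R$. Since $\pi_n\to\rho^R$, both claims hold.

Suppose instead that there are several classes. Each is then a single action, since otherwise the stationary distribution of another class would equalise two rewards outside its support, by (10), contrary to (ii). Let $K$ be the set of these absorbing actions, and $\Delta_K$ the corresponding face of $\Delta$. We know that $\pi_n(T)\to0$. To finish, we show that every action in $K$ is used in an exchangeable equilibrium, and that there is more than one such equilibrium.

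We claim that some probability measure $\nu$ on $\Delta_K$ satisfies

$$\int x_a\{(Ax)_{a'}-(Ax)_a\}\,d\nu<0\qquad\text{for all }a\in K,\ a'\ne a. \tag{13}$$

If not, the minimax theorem gives a non-zero generator $\Gamma'$, all of whose switches start in $K$, with $x^T\Gamma'Ax\ge0$ on $\Delta_K$. By Lipschitz continuity, $x^T\Gamma'Ax\ge-C_2\,x(T)$ on $\Delta$ for some $C_2$. By (12), $\Gamma_t+\varepsilon\Gamma'$ is then improving for small $\varepsilon>0$. This is impossible, because no switch in $\Sigma(A)$ starts in $K$.

By (13), $W=\int xx^Td\nu$ is an exchangeable equilibrium that uses every action in $K$. So is $(1-\varepsilon)W+\varepsilon e_ae_a^T$, for each $a\in K$ and small $\varepsilon$. Since $|K|\ge2$, the equilibrium is not unique. ∎

## 4 Games with two roles

Now take any finite two-player game. When the players choose $i$ and $j$, player 1 receives $B^1_{ij}$ and player 2 receives $B^2_{ji}$. We let each individual carry an action for each role, and let a matched pair play once in each arrangement of roles. This is the symmetric game

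$$A_{(i,j),(k,l)}=B^1_{il}+B^2_{jk},$$

to which the process of Section 2 applies unchanged. For a state $x$, write $x^1$ and $x^2$ for the distributions of actions in the two roles.

Call the two-player game *regular* if its set $\mathcal C$ of correlated equilibria is continuous, as a function of the payoffs, at $(B^1,B^2)$. By generic continuity, almost every game is regular. So is every game with a unique correlated equilibrium, since the correspondence has a closed graph and non-empty values in a compact set.

**Theorem 8** *In a regular two-player game, almost surely $\pi^k_n(i)\to0$ for each role $k$ and each action $i$ of that role which is used in no correlated equilibrium. In every two-player game with a unique correlated equilibrium, $(\pi^1_n,\pi^2_n)$ converges almost surely to the Nash equilibrium.*

**Proof** For a pair of generators $\Gamma=(\Gamma^1,\Gamma^2)$, one for each role, put

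$$M(\Gamma)=\Gamma^1B^1+(\Gamma^2B^2)^T.$$

A joint distribution $V$ lies in $\mathcal C$ exactly when $M(\Gamma)\bullet V\le0$ for all $\Gamma$. Call a switch *tight* if its incentive constraint holds with equality throughout $\mathcal C$. Farkas' lemma gives the following.

(∗) If $H\bullet V=0$ for all $V\in\mathcal C$, then $M(\Gamma)\ge H$ entrywise for some $\Gamma$.

Such a $\Gamma$ uses only tight switches, since $M(\Gamma)\bullet V=0$ on $\mathcal C$.

Let $\Gamma_*$ give rate 1 to each tight switch and rate 0 to the others. Let $H_0$ be the indicator matrix of the action pairs that have probability zero throughout $\mathcal C$. Apply (∗) to $H_0-M(\Gamma_*)$ and add $\Gamma_*$. We obtain a pair $\Gamma_0$ that uses exactly the tight switches and satisfies $M(\Gamma_0)\ge H_0\ge0$. Put $S^k=S(\Gamma^k_0)$.

Take $V\in\mathcal C$ and any matrix $D$ of the same size as $B^1$. By regularity, the games $(B^1+tD,B^2)$ have correlated equilibria $V_t\to V$ as $t\downarrow0$. These satisfy

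$$0\ \ge\ M(\Gamma_0)\bullet V_t+t\,(\Gamma^1_0D)\bullet V_t\ \ge\ t\,(\Gamma_0^1D)\bullet V_t.$$

Hence $(\Gamma^1_0D)\bullet V\le0$ for all $D$, and so $(\Gamma_0^1)^TV=0$. The same argument applies to role 2. Thus the marginals of every correlated equilibrium lie in $S^1$ and $S^2$.

It follows that the transient actions of $\Gamma_0^k$ are unused in $\mathcal C$. Conversely, every switch out of an unused action is tight. If such an action were recurrent, the chain would be irreducible and the equilibrium marginals would have full support, a contradiction. So the unused actions are exactly the transient ones. If the correlated equilibrium is unique, every switch into the support of a Nash strategy is tight. There is then one recurrent class for each role, and $S^k$ consists of the Nash strategy alone.

Both claims will therefore follow from Theorem 4 once we verify (9) for

$$\phi(x)=\operatorname{dist}(x^1,S^1)+\operatorname{dist}(x^2,S^2).$$

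For $\rho^2\in S^2$ we have $\Gamma_0^1B^1\rho^2=M(\Gamma_0)\rho^2\ge H_0\rho^2$. This vector is non-negative, and is at least 1 at transient actions. By the maximum principle, $B^1\rho^2$ is constant on each recurrent class of $\Gamma_0^1$.

Now let $H$ and $\Gamma$ be as in (∗). Tight switches do not leave a recurrent class, so $\Gamma^1B^1\rho^2$ vanishes at recurrent actions. The same statements hold with the roles exchanged. After adding a large multiple of $\Gamma_0$ to $\Gamma$, we therefore have

$$M(\Gamma)\ge H,\qquad\Gamma^1B^1\rho^2\ge0,\qquad\Gamma^2B^2\rho^1\ge0\qquad\text{for all }\rho^k\in S^k. \tag{14}$$

Let $\int xx^Td\nu$ be an exchangeable equilibrium of $A_{s,p}$ with marginal $z$. Then $V=\int x^1(x^2)^Td\nu$ has marginals $z^1$ and $z^2$. Weight the constraint for $(i,j)\to(i',j)$ by $\Gamma^1_{ii'}$ and that for $(i,j)\to(i,j')$ by $\Gamma^2_{jj'}$, and sum. This gives

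$$H\bullet V\ \le\ M(\Gamma)\bullet V\ \le\ -s\big\{z^1\cdot\Gamma^1B^1p^2+z^2\cdot\Gamma^2B^2p^1\big\}\ \le\ C_H\,s\,\phi(p).$$

The last step uses (14) at the points of $S^k$ nearest to $p^k$, and $C_H$ depends only on the game and $H$.

Each coordinate of $\pm(\Gamma^k_0)^Tz^k$ has the form $H\bullet V$ for a matrix $H$ satisfying the hypothesis of (∗). There are finitely many such matrices, so $\|(\Gamma_0^k)^Tz^k\|\le C_3\,s\,\phi(p)$ for some $C_3$. The distance from a point to a non-empty polyhedron is at most a constant times its violation of the defining constraints (Hoffman, 1952). Applying this to $S^1$ and $S^2$ gives (9). ∎

## 5 An example

Viossat (2008) considers the game

$$A=\begin{pmatrix}0&-1&\varepsilon&-\alpha\\ \varepsilon&0&-1&-\alpha\\ -1&\varepsilon&0&-\alpha\\ \kappa&\kappa&\kappa&0\end{pmatrix},\qquad\kappa=\alpha-\frac{1-\varepsilon}3,$$

with $0<\varepsilon<1$ and $0<\alpha<(1-\varepsilon)/3$. In this game and all nearby games, the only correlated equilibrium has both players choosing action 4. He shows that if action 4 is not initially a best response, the best response dynamics approach a cycle through the first three actions, and action 4 dies out.

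For our process, let $\Gamma$ switch $1\to2\to3\to1$ at rate $k$, and switch each of these actions to 4 at rate 1. Put $\xi_a=x_a-(1-x_4)/3$ for $a\le3$. A direct calculation gives

$$q(x)=\frac{3\varepsilon k}2\|\xi\|^2-\frac{1-\varepsilon}2\|\xi\|^2+\alpha(1-x_4).$$

With $k=(1-\varepsilon)/(3\varepsilon)$ this is $\alpha(1-x_4)$, so Theorem 5 gives $\pi_n\to e_4$ almost surely. Theorem 6 extends the conclusion to all nearby games. The action that the best response dynamics eliminate is here adopted by the whole population.

## 6 Conclusion

We have shown that a population whose members only copy the action of highest estimated value, on a continuum of timescales, converges to exact Nash equilibrium in every two-player game with a unique correlated equilibrium. As a single population it also converges in every Rock–Scissors–Paper game and every game with an interior ESS. In almost every two-player game it discards all actions that correlated equilibrium excludes.

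The results have two main limitations. For a generic symmetric game with several exchangeable equilibria we prove extinction but not convergence, so we do not recover the result of Leslie and Collins (2002) for partnership games. We also give no rate of convergence. With the rates (6), a share of order at least $1/\log n$ has never revised by stage $n$, so extinction is necessarily slow.
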